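# Bounding Compression-Induced Error with a Single Convexity Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takamatsu and Guestrin (2014) showed that, in strongly convex loss minimization, the error caused by rounding features to $b$ bits is exponentially small in $b$. We give a short, self-contained proof of their main theorem with its stated constants. The proof applies the definition of strong convexity twice and needs no induction and no convergence theorem. It bounds the parameter error and the loss error together.

**Keywords:** data compression, strong convexity, perturbation bounds

## 1. Introduction

Training on a large data set is often limited by the speed at which the data can be read. Takamatsu and Guestrin (2014), hereafter TG, shorten the reading time with Scaled Rounding, which keeps $b$ bits of each feature value. Their main result, Theorem 4, bounds both the displacement of the minimizer and the resulting increase in loss.

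TG obtain the theorem by following stochastic gradient descent (SGD) on the rounded data and measuring its distance from the original minimizer. Rounding error then enters at every step, and has to be carried through a recursion, an induction, and a limit.

We account for the rounding error only once, at the minimizer of the rounded problem. SGD remains in the argument because a constant $\beta$ in the theorem is defined by its trajectory. To handle $\beta$ it is enough that some iterates come arbitrarily close to that minimizer, which is easier to prove than convergence.

This paper provides the following:

- A proof of both bounds of TG's Theorem 4 from one inequality and one telescoping sum. TG's corollary for sparse features follows in the same way. (See Section 4.1)
- A comparison with the original proof and with the shortest alternative we know. (See Section 4.2)
- Two examples, which identify the true dependence on $b$ and show why a probabilistic step is unavoidable. (See Section 5)

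## 2. Related Work

The only published proof of the theorem that we know is TG's, which builds on Nemirovski et al. (2009). Later analyses of optimization with quantized data or biased gradients include Hanna et al. (2020) and Ajalloeian and Stich (2020).

The closest work concerns the stability of minimizers. Bonnans and Shapiro (2000, Proposition 4.32) bound the displacement of a minimizer under quadratic growth and a Lipschitz perturbation. Perdomo et al. (2020, Theorem 3.5(a)) bound it under a change of data, with the same convexity and Lipschitz assumptions as TG. Rudoler et al. (2026, Proposition D) record the standard bounds at an approximately stationary point, using strong monotonicity of the gradient for the distance and a separate estimate for the loss. We take the idea of comparing minimizers directly from this literature. These results do not involve $\beta$, so they do not by themselves give TG's statement.

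Our two tools are also classical. Eq.(2) below is the usual starting point for deriving the Polyak–Łojasiewicz inequality from strong convexity (see Karimi et al. (2016)). Summing a recursion for the mean squared distance goes back to Robbins and Monro (1951). Our contribution is to reduce the whole theorem to these two steps. None of the cited results is assumed in the proof.

## 3. Rounding of Feature Vectors

Given a nonzero $x\in\mathbb R^p$ and an integer $b\ge1$, Scaled Rounding sets $s=\|x\|_\infty/(2^b-1)$ and replaces each coordinate by a nearest multiple of $s$. Ties may be broken in any way, and the zero vector is left unchanged. We write $\hat x$ for the result and $\|\cdot\|$ for the Euclidean norm.

Suppose each of $x_1,\dots,x_n$ has at most $d$ nonzero coordinates and satisfies $\|x_i\|_\infty\le R$. Zero coordinates stay zero and the others move by at most $s/2$. Hence

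$$\|\hat x_i-x_i\|\le B\sqrt d,\qquad\text{where } B=\frac{R}{2(2^b-1)}.$$

## 4. Analysis of Loss Minimization

The original and rounded objectives are

$$F(w)=\frac1n\sum_{i=1}^n f(w;x_i,y_i),\qquad \hat F(w)=\frac1n\sum_{i=1}^n f(w;\hat x_i,y_i).$$

Let $w^*$ and $\hat w^*$ be their minimizers in a convex set $\mathcal W\subset\mathbb R^p$. They may lie on its boundary. We adopt TG's assumptions, with all gradients taken in $w$.

**Assumptions 1** *There are constants $c,L>0$ such that the following hold for all $w,w'\in\mathcal W$, all labels $y$, and all feature vectors $x,x'$, rounded ones included.*

1. $f(w';x,y)\ge f(w;x,y)+\nabla f(w;x,y)^T(w'-w)+\frac c2\|w'-w\|^2$.
2. $\|\nabla f(w';x,y)-\nabla f(w;x,y)\|\le L\|w'-w\|$ *and* $\|\nabla f(w;x',y)-\nabla f(w;x,y)\|\le L\|x'-x\|$.

By Section 3 and the second assumption,

$$\|\nabla f(w;x_i,y_i)-\nabla f(w;\hat x_i,y_i)\|\le\delta,\qquad\text{where }\delta=\frac{LR\sqrt d}{2(2^b-1)}.\tag{1}$$

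Averaging the first assumption over the data gives, for $H=F$ or $H=\hat F$ and all $w,u\in\mathcal W$,

$$H(w)-H(u)+\frac c2\|w-u\|^2\le\nabla H(w)^T(w-u).\tag{2}$$

### 4.1. The Error Bound

The quantities to be bounded are

$$r=\|\hat w^*-w^*\|\qquad\text{and}\qquad\Delta=F(\hat w^*)-F(w^*)\ge0 .$$

Keeping both terms on the left of Eq.(2) controls the two at once.

**Lemma 2** *We have $\Delta+\frac c2r^2\le\delta r$.*

TG express their constants through SGD on the rounded data. Fix $w_1\in\mathcal W$ and $\theta>1/c$, draw $i_1,i_2,\dots$ independently and uniformly from $\{1,\dots,n\}$, and set

$$w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\nabla f(w_t;\hat x_{i_t},y_{i_t}),\qquad\eta_t=\theta/t.\tag{3}$$

As in TG, the iterates lie in $\mathcal W$, we have $\|g_t\|\le M$ for some constant $M$, and $\beta=\sup_t\|w_t-w^*\|$. A remark in the Appendix shows that the bound $M$ can be dropped.

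**Lemma 3** *With probability one, $\inf_t\|w_t-\hat w^*\|=0$.*

Each lemma takes one application of Eq.(2), and both are proved in the Appendix. Since $\beta$ is random, the main theorem is an almost sure statement. It therefore also holds with $\beta$ replaced by its expectation or by any deterministic upper bound.

**Theorem 4 (Takamatsu and Guestrin)** *With probability one,*

$$\|\hat w^*-w^*\|^2\le\frac{\theta LR\sqrt d\,\beta}{2^b-1}\qquad\text{and}\qquad F(\hat w^*)-F(w^*)\le\frac{\theta L^2R\sqrt d\,\beta}{2(2^b-1)}.$$

**Proof** We may assume $r>0$. For every $t$ we have $r\le\|\hat w^*-w_t\|+\beta$, so $r\le\beta$ by Lemma 3. Lemma 2 now gives

$$\Delta+\frac c2r^2\le\delta\beta.\tag{4}$$

Both terms on the left are nonnegative, so $r^2\le2\delta\beta/c\le2\theta\delta\beta$ and $\Delta\le\delta\beta\le\theta L\delta\beta$. These are the stated bounds.

The last step uses $\theta L\ge\theta c>1$. To check the familiar fact $L\ge c$, add Eq.(2) to its copy with $w$ and $u$ exchanged, which gives $cr^2\le(\nabla F(\hat w^*)-\nabla F(w^*))^T(\hat w^*-w^*)\le Lr^2$. ■

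Using a different pair of norms in Lemma 2 gives TG's refinement for linear models. We also allow a regularizer. The proof is in the Appendix.

**Corollary 5** *Suppose further that $f(w;x,y)=\ell(w^Tx,y)+\Omega(w)$ with $\ell(\cdot,y)$ and $\Omega$ differentiable, and let $\gamma=\sup_t\|w_t-w^*\|_\infty$. Then, with probability one,*

$$\|\hat w^*-w^*\|^2\le\frac{\theta LRd\,\gamma}{2^b-1}.$$

### 4.2. Comparison with Other Proofs

The shortest alternative we can assemble from the literature combines a stability bound from Section 2 with a convergence theorem for SGD. That theorem is in turn usually proved by an induction giving a rate (Nemirovski et al. (2009)) or by supermartingale convergence (Robbins and Siegmund (1971)). Table 1 lists the steps of each proof.

Table 1: Steps in three proofs of Theorem 4.

| | TG | Stability and convergence | This paper |
|---|---|---|---|
| Bound on $r$ | biased SGD recursion, induction, limit | strong monotonicity or quadratic growth | Eq.(2) at $\hat w^*$ |
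| Bound on $\Delta$ | quadratic upper bound from smoothness | a second estimate | the same inequality |
| Fact needed about SGD | convergence to $\hat w^*$ | convergence to $\hat w^*$ | infimum of the distances is zero |
| Proof of that fact | not given | induction or supermartingale convergence | one telescoping sum |

The shorter proof also gives more. Eq.(4) improves TG's loss bound by the factor $\theta L>1$. In addition, the proof of TG's Lemma 2 uses $\nabla f(w^*;x_i,y_i)=0$ for each individual example. This does not follow from Assumptions 1, and we do not need it.

Lemma 2 also contains the standard bound that makes no reference to SGD:

$$\Delta\le\delta r-\frac c2r^2\le\frac{\delta^2}{2c}=\frac{L^2R^2d}{8c\,(2^b-1)^2}.\tag{5}$$

## 5. Examples

Both examples use $f(w;x,y)=\frac c2\|w\|^2-Lw^Tx$ on $\mathcal W=\mathbb R^p$ with $L\ge c$. This loss satisfies Assumptions 1, and the minimizer is $L/c$ times the mean feature vector.

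### 5.1. Dependence on the Number of Bits

Take $n=1$, $p=d\ge2$, and $x_1=(R,B,\dots,B)$. The grid spacing is $2B$, so each of the last $d-1$ coordinates moves by exactly $B$. Then $r=LB\sqrt{d-1}/c$ and

$$\Delta=\frac c2r^2=\Big(1-\frac1d\Big)\frac{\delta^2}{2c}.$$

Thus Eq.(5) is sharp up to the factor $1-1/d$, and the worst-case error has order $4^{-b}$.

### 5.2. Dependence on the Sample Path

Take $c=L=b=1$, $x_1=(3,2)$, and $x_2=(3,4)$. Then $\hat x_1=(3,3)$ and $\hat x_2=(4,4)$, so $w^*=(3,3)$ and $\hat w^*=(3.5,3.5)$. A run that starts at $w^*$ and always draws the first example never moves. On this run $\beta=0$ although $r>0$. Hence "with probability one" in Theorem 4 cannot be replaced by "for every run", and any proof must use the law of the sampling.

## 6. Conclusions

TG's theorem follows from two applications of strong convexity. The first, to the original objective, bounds the parameter error and the loss error together. The second, to the rounded objective, shows that the trajectory constant $\beta$ is at least the distance between the minimizers. Scaled Rounding enters the theorem only through Eq.(1), so the proof applies to any compression scheme that changes the gradients by a uniformly bounded amount.

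## Appendix

**Proof of Lemma 2** Let $v=\hat w^*-w^*$. Moving from the minimizer $\hat w^*$ toward $w^*$ stays in $\mathcal W$ and cannot decrease $\hat F$, so $\nabla\hat F(\hat w^*)^Tv\le0$. Therefore

$$\Delta+\frac c2r^2\;\le\;\nabla F(\hat w^*)^Tv\;\le\;\big(\nabla F(\hat w^*)-\nabla\hat F(\hat w^*)\big)^Tv\;\le\;\delta r.\tag{6}$$

The first inequality is Eq.(2) for $F$. The last is the Cauchy–Schwarz inequality together with Eq.(1) averaged over $i$. ■

**Proof of Lemma 3** Let $\rho=\inf_t\|w_t-\hat w^*\|$ and $a_t=\mathbb E\|w_t-\hat w^*\|^2$. Since $\hat w^*$ minimizes $\hat F$, Eq.(2) gives $2\nabla\hat F(w_t)^T(w_t-\hat w^*)\ge c\|w_t-\hat w^*\|^2\ge c\rho^2$. Expanding the square with Eq.(3) and using $\mathbb E[g_t\mid w_t]=\nabla\hat F(w_t)$, we get

$$a_{t+1}\le a_t-c\,\eta_t\,\mathbb E[\rho^2]+\eta_t^2M^2 .$$

Summing over $t\le T$ and using $a_{T+1}\ge0$ gives

$$c\,\mathbb E[\rho^2]\sum_{t\le T}\eta_t\le a_1+M^2\sum_{t\le T}\eta_t^2 .$$

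As $T\to\infty$ the sum on the left diverges while the right side stays bounded. Hence $\mathbb E[\rho^2]=0$. ■

**Remark** The bound $M$ is only a convenience. Each $a_t$ is finite because $w_t$ takes finitely many values. With $\sigma=\max_i\|\nabla f(\hat w^*;\hat x_i,y_i)\|$, Assumptions 1 give $\mathbb E\|g_t\|^2\le2\sigma^2+2L^2a_t$. Once $4L^2\eta_t\le c$, the same expansion yields

$$a_{t+1}\le a_t-\frac c2\eta_ta_t+2\sigma^2\eta_t^2 .$$

We then use $a_t\ge\mathbb E[\rho^2]$ and sum from that index on. Both versions also cover SGD projected onto a closed $\mathcal W$, since projection does not increase the distance to $\hat w^*$.

**Proof of Corollary 5** Let $e_i=\nabla f(\hat w^*;x_i,y_i)-\nabla f(\hat w^*;\hat x_i,y_i)$. The regularizer cancels, so $e_i$ is a linear combination of $x_i$ and $\hat x_i$. It therefore has at most $d$ nonzero coordinates, and Eq.(1) gives $\|e_i\|_1\le\sqrt d\,\delta$. By Lemma 3 and the triangle inequality, $\|v\|_\infty\le\gamma$ with probability one. The first two inequalities of Eq.(6) now give

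$$\frac c2r^2\le\frac1n\sum_{i=1}^ne_i^Tv\le\sqrt d\,\delta\gamma .$$

Hence $r^2\le2\theta\sqrt d\,\delta\gamma=\theta LRd\,\gamma/(2^b-1)$. ■
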